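# Strictly Proper Mechanisms without Arbitrage: Their Form and Their Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasters paid by a strictly proper mechanism can often earn more in every state by coordinating their reports. We study the mechanisms that prevent such arbitrage, calling a mechanism regular if its payments are continuously differentiable and its expected scores have positive curvature. For a binary event and $n\ge15$ players, we determine all regular arbitrage-free mechanisms. Up to a change of currency, each is a Groves mechanism for a single shared bet. None of them is self-financed. If their incentives are as strong as those of the quadratic scoring rule, every player's payments must span a range of at least $(n-2)^2$, so the mechanism of Neyman and Roughgarden is asymptotically optimal among them. For an event with $m$ states, every regular, individually rational mechanism without a deficit admits arbitrage when $n>\max(3,m)$. Without regularity the situation reverses: a discontinuous strictly proper scoring rule makes the usual self-financed mechanism arbitrage-free for any $m$ and $n$.

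## 1 Introduction

A decision maker who consults several forecasters wants to learn what each of them believes. Strictly proper scoring rules make honesty optimal for a forecaster acting alone (Brier 1950, Savage 1971). The same is true of market scoring rules (Hanson 2003) and of self-financed competitive mechanisms (Kilgour and Gerchak 2004, Lambert et al. 2008).

Cooperation changes these incentives. Extending an observation of French (1985), Chun and Shachter (2011) showed that, with the standard scoring rules, all three kinds of mechanism admit arbitrage. Players who disagree can announce a false consensus and collect more in every state. Chun and Shachter asked whether any strictly proper mechanism avoids this, and doubted it.

Freeman et al. (2020) found arbitrage-free mechanisms by restricting the reports or by weakening properness. Neyman and Roughgarden (2022) then gave a strictly proper arbitrage-free mechanism for unrestricted reports. It is designed so that a coalition's total depends only on the average of its reports. It requires a subsidy, and the payments to a single player vary by order $n^2$. Two related lines of work address different notions. Chen et al. (2014) remove the riskless profit available to an individual bettor, and Edwards (2024) proposes randomized mechanisms against gains in expectation.

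These constructions leave open what resistance to cooperation requires. Is dependence on an average unavoidable? Are the large payments necessary? Can the players finance the mechanism themselves, as they do in a betting pool?

In this paper we answer these questions for regular mechanisms with a binary event and at least 15 players. Our main result is a complete classification, with no assumption of symmetry, separability or functional form. It resembles the theorem of Roberts (1979), in that an incentive condition forces a weighted mechanism of the type introduced by Groves (1973). It follows that dependence on a weighted sum is unavoidable, that payments of order $n^2$ are necessary, and that self-financing is impossible. For individually rational mechanisms we also prove an impossibility result for any number of states. We then show that a discontinuous scoring rule escapes it.

Section 2 presents the notation. Section 3 gives the classification and the cost bound, and Section 4 treats competitive mechanisms. Section 5 concludes. The main part of the classification is proved in the Appendix.

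## 2 Contract Functions and Arbitrage

An event $E$ has states $E_1,\dots,E_m$. Each risk neutral player $i\in\mathcal N=\{1,\dots,n\}$ reports a point $\mathbf r_i$ of the probability simplex $\Delta_m$. A *contract* assigns to each profile $r$ of reports a vector $\Pi_i(r)\in\mathbb R^m$, which lists the payment to player $i$ in each state. We write $\Pi_C=\sum_{i\in C}\Pi_i$ and $c=|C|$, and we call a vector *positive* if all its entries are strictly positive.

The contract is *strictly proper* if reporting one's belief uniquely maximizes one's expected payment, whatever the others report. Let $G_i(r)=\mathbf r_i\cdot\Pi_i(r)$ be the expected payment of a truthful player. The contract is *individually rational* if every $G_i\ge0$. It has *no deficit* if $\Pi_{\mathcal N}\le0$, and it is *self-financed* if $\Pi_{\mathcal N}=0$.

A contract *admits arbitrage* if there are a coalition $C$ and profiles $p,r$, equal outside $C$, such that $\Pi_C(r)-\Pi_C(p)$ is positive. Otherwise it is *arbitrage-free*. As in Freeman et al. (2020) and Neyman and Roughgarden (2022), one such pair of profiles suffices. Neyman and Roughgarden also count a deviation that gains in some state and loses in none, which we call *weak arbitrage*. Our necessary conditions and lower bounds therefore hold under their definition too.

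A strictly proper contract is *regular* if it is continuously differentiable on $(\Delta_m)^n$ and the Hessian of $G_i$ in $\mathbf r_i$, along the simplex, is positive definite everywhere. This Hessian exists because the gradient of $G_i$ in $\mathbf r_i$ is the projection of $\Pi_i$ onto the directions of the simplex. Regularity means that a misreport of size $\varepsilon$ costs order $\varepsilon^2$. The quadratic and spherical rules are regular, as are the bounded logarithmic rules of Chun and Shachter (2011) and the competitive mechanisms built from these rules.

For a binary event we write $\mathbf r_i=(r_i,1-r_i)$. We let $Y=1$ in state $E_1$ and $Y=0$ in state $E_2$, and we put $u(r)=(1-r,-r)$. With $\partial_j=\partial/\partial r_j$, regularity gives
$$\partial_i\Pi_i=\lambda_i\,u(r_i),\qquad \lambda_i=\partial_i^2G_i>0. \tag{1}$$

A *change of currency* by a positive vector $e=(e_1,e_2)$ divides all payments in state $E_j$ by $e_j$ and relabels each report as $\tilde r_i=e_1r_i/(e\cdot\mathbf r_i)$. It preserves strict properness, regularity and the presence of arbitrage. Direct calculation gives
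$$\frac{d\tilde r_i}{dr_i}=\frac{e_1e_2}{(e\cdot\mathbf r_i)^2},\qquad \tilde\lambda_i=\lambda_i\,\frac{(e\cdot\mathbf r_i)^3}{(e_1e_2)^2}. \tag{2}$$

## 3 Arbitrage-Free Contracts for Binary Events

### 3.1 Groves Contracts

Choose nonzero weights $w_1,\dots,w_n$, and put $w_C=\sum_{i\in C}w_i$, $X_C=\sum_{i\in C}w_ir_i$ and $X=X_{\mathcal N}$. Let $\psi$ be twice continuously differentiable on the range of $X$, with $\psi''>0$. A *Groves contract* pays
$$\Pi_i=\psi(X)+w_i\psi'(X)(Y-r_i)+\beta(X-w_ir_i)Y+k_i(Y), \tag{3}$$
where $\beta$, $k_i(0)$ and $k_i(1)$ are constants. It is regular, because $\partial_i\Pi_i=w_i^2\psi''(X)u(r_i)$.

To see the reason for the name, let the group choose a bet $\theta$ that gives player $i$ the amount $w_i\theta Y$. Let the social cost of the bet be $\psi^*(\theta)$, the convex conjugate of $\psi$. The efficient choice is $\theta=\psi'(X)$, and the Groves transfer to player $i$ is $\psi(X)-w_ir_i\theta$. The last two terms of (3) do not depend on his report.

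With the outside reports fixed, a coalition's total under (3) depends only on $X$. Its derivative with respect to $X$ is
$$D_C(Y)=(c-1)\big(\psi'(X)+\beta Y\big)+\psi''(X)\,(w_CY-X_C). \tag{4}$$

**Theorem 1** (Classification of Arbitrage-Free Contracts). *Let $E$ be binary and $n\ge15$. A regular contract is arbitrage-free if and only if, after a change of currency, it is a Groves contract such that*

*(a) $D_C(0)D_C(1)\le0$ at every profile, for every nonempty $C\ne\mathcal N$; and*

*(b) no two points of the plane curve $X\mapsto\Pi_{\mathcal N}$ differ by a positive vector.*

*In that case, for $C\neq\mathcal N$, neither $D_C(0)$ nor $D_C(1)$ changes sign as the profile varies.*

*Proof.* The Appendix shows that an arbitrage-free contract has the form (3) after a change of currency. Condition (b) says exactly that $\mathcal N$ has no arbitrage. If (a) fails, then it fails at an interior profile, and a small move by $C$ gains in both states.

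Now assume (a), and let $C\ne\mathcal N$. Suppose that $D_C(0)=D_C(1)$ at an interior profile. By (a), both are zero. We can change $X_C$ slightly while an outside report keeps $X$ fixed. By (4), this moves $D_C(0)$ and $D_C(1)$ by the same nonzero amount, contradicting (a).

Hence $D_C(1)-D_C(0)$ has constant sign in the interior. By (a) and continuity, one of $D_C(0),D_C(1)$ is nonnegative everywhere and the other is nonpositive everywhere. A change in $X$ therefore cannot raise the coalition's total in both states. □

**Example 1** (Arbitrary Curvature). If all weights are positive and $-\beta\le\psi'\le0$, then (4) gives $D_C(1)\ge0\ge D_C(0)$ for every $C$, so the contract is arbitrage-free. Any $\psi$ meets this condition after we add a suitable linear term and take $\beta$ large.

**Example 2** (The Neyman–Roughgarden Contract). Let $o_j$ be the probability that player $j$ assigned to the observed state, and pay
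$$\Pi_i=\Big(\sum_{j\ne i}o_j\Big)^2-(1-o_i)^2. \tag{5}$$
Up to a positive affine transformation, this is the contract of Neyman and Roughgarden (2022) with their parameter $\alpha=4(n-1)^2$. They show that it admits no weak arbitrage. It has the form (3) with $w_i=1$, $\psi(X)=(X-n+1)^2$ and $\beta=2(n-2)$.

Theorem 1 shows that a coalition can always conceal its disagreement at no cost. In the new currency, any deviation that preserves $X_C$ leaves the coalition's total and every outsider's payment unchanged in both states. If the members' weights have the same sign, they can all report their weighted average.

### 3.2 The Cost of Preventing Arbitrage

Payments can be made small by scaling them down, so their size must be compared with the strength of the incentives. Under the quadratic rule $1-(Y-r_i)^2$, a player who believes $p_i$ and reports $r_i$ loses $(r_i-p_i)^2$ in expectation. Each payment lies in $[0,1]$, and the total is at most $n$.

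**Theorem 2** (Cost of Preventing Arbitrage). *Let $E$ be binary and $n\ge15$. Consider a continuously differentiable arbitrage-free contract under which a player who believes $p_i$ and reports $r_i$ always loses at least $(r_i-p_i)^2$ in expectation. Then each player's largest and smallest payments differ by at least $(n-2)^2$. If all payments are nonnegative, the largest total payment is at least $c(n-c)^2$ for every $2\le c<n$, and hence at least $(4/27-o(1))n^3$.*

*Proof.* The hypothesis makes the contract regular with $\lambda_i\ge2$, so Theorem 1 applies with some currency $e$. Consider the state in which $e$ has its larger entry $e_*$, and let $Y$ be the corresponding value. Number the players so that $|w_1|$ is smallest. Take a coalition $C\ni1$ with $2\le c<n$, and let all its members report $Y$. This report is unchanged by the change of currency.

By (3), the payment to each member in this state, in the original currency, is a constant plus
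$$f(X)=e_*\big(\psi(X)+\beta XY\big).$$
As the outside reports vary, $X$ covers an interval of length at least $(n-c)|w_1|$. By (2),
$$w_1^2\psi''=\tilde\lambda_1\ge \frac{2e_*^3}{(e_1e_2)^2}\ge\frac2{e_*},$$
so $f''\ge2/w_1^2$ on this interval. By (4), $D_C(Y)=(c-1)f'/e_*$ at these profiles. Thus $f$ is monotone, by the last statement of Theorem 1.

A monotone function with $f''\ge2/w_1^2$ varies by at least $\ell^2/w_1^2$ over an interval of length $\ell$. Each member's payment therefore varies by at least $(n-c)^2$. Taking $c=2$ proves the first claim. If payments are nonnegative, then every member receives at least $(n-c)^2$ where $f$ is largest. Taking $c=\lfloor n/3\rfloor$ gives the final estimate. □

Contract (5) has exactly the incentives of the quadratic rule, and its payments range over $[-1,(n-1)^2]$. The least possible range in Theorem 2 therefore lies between $(n-2)^2$ and $(n-1)^2+1$. Adding 1 to (5) makes the payments nonnegative, so the least possible worst-case budget is of order $n^3$.

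## 4 Arbitrage with Competitive Mechanisms

### 4.1 Regular Self-Financed Mechanisms

**Corollary 1** (No Self-Financing). *For binary $E$ and $n\ge15$, every regular contract whose total payment does not depend on the reports admits arbitrage. In particular, every regular self-financed contract does.*

*Proof.* Otherwise Theorem 1 applies and $D_{\mathcal N}(0)=0$ everywhere, so $(n-1)\psi'(X)=X\psi''(X)$. The range of $X$ contains $0$, and there $\psi'(0)=0$. Dividing by $X$ and letting $X\to0$ gives $(n-1)\psi''(0)=\psi''(0)$. This contradicts $\psi''>0$. □

When players must also be willing to participate, a separate argument covers small groups and any number of states. It also allows the mechanism to keep a surplus, as the mechanisms of Chen et al. (2014) do.

**Theorem 3** (Arbitrage with Regular Wagering Mechanisms). *If $E$ has $m\ge2$ states and $n>\max(3,m)$, then every regular, individually rational contract with no deficit admits arbitrage.*

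*Proof.* Suppose that the contract is arbitrage-free. Let $T$ be the space of vectors whose entries sum to zero, let $d=m-1$, and let $h_i$ be the orthogonal projection of $\Pi_i$ onto $T$.

When all players make the same interior report, $\sum_iG_i\le0$, so every $G_i=0$. This value minimizes $G_i$ over the player's own report. Hence $h_i=0$, and so $\Pi_i=0$.

Fix an interior $\mathbf p$ and write $\mathbf r_i=\mathbf p+x_i$. Let $\Lambda_i$ be the Hessian of $G_i$ in $\mathbf r_i$ at $x=0$. Give the $i$th copy of $T$ the inner product defined by $\Lambda_i$. Then
$$h_i=\Lambda_i\big(x_i-(Ox)_i\big)+o(|x|)$$
for a linear map $O$ on $T^n$ whose diagonal blocks $O_{ii}$ are zero.

By the implicit function theorem, $h_i$ vanishes at a report $x_i=(Ox)_i+o(|x_{-i}|)$. There player $i$ receives $G_i\ge0$ in every state. If this amount were positive, the other players would have a negative total in every state, and they could obtain zero by copying his report. So $G_i=0$ there, and Taylor's formula gives $G_i=\frac12|x_i-(Ox)_i|^2+o(|x|^2)$ in general. Therefore
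$$\mathbf p\cdot\Pi_i=G_i-x_i\cdot h_i=\tfrac12|(Ox)_i|^2-\tfrac12|x_i|^2+o(|x|^2). \tag{6}$$
Since there is no deficit, $O$ is a contraction.

Let $V_{jk}$ be the subspace of the $j$th copy of $T$ on which the block $O_{kj}$ preserves length. Taking traces in $\sum_kO_{kj}^*O_{kj}\preceq I$ gives
$$\sum_{k\ne j}\dim V_{jk}\le d. \tag{7}$$
We claim that $\dim V_{jk}+\dim V_{kj}\ge\min(2,d)$ for every pair. Let only $j$ and $k$ move, and let $H:T^2\to T$ be the linear part of $h_j+h_k$.

Suppose first that $H$ is onto. Each $x\in\ker H$ is tangent to a curve through $0$ on which $h_j+h_k=0$. On this curve the pair's total is the same in all states, so the absence of arbitrage makes it zero. By (6),
$$|O_{kj}x_j|^2+|O_{jk}x_k|^2=|x_j|^2+|x_k|^2. \tag{8}$$
Both blocks are contractions, so $V_{jk}\oplus V_{kj}$ contains $\ker H$, which has dimension $d$.

If $H$ is not onto, choose a nonzero $\xi\in T$ with $\xi\cdot H=0$, and take $x_j=x_k=\xi$. Then $\langle x,Ox\rangle=|x|^2$, so $Ox=x$ and (8) holds again. Both $V_{jk}$ and $V_{kj}$ contain $\xi$. This proves the claim.

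Summing over pairs and using (7) gives $\binom n2\min(2,d)\le nd$. Thus $n\le3$ if $d=1$, and $n\le m$ if $d\ge2$. □

**Example 3** (Three Players). Let $S$ be the quadratic rule and pay $\Pi_i=S(\mathbf r_i)-S(\mathbf r_{i-1})$, with indices modulo 3. This is the ring of Edwards (2024) with a fixed order. It is regular, self-financed and individually rational. A pair receives one member's score minus the outsider's score, so there is no arbitrage. Theorem 3 is therefore sharp for $m=2$ and $m=3$.

**Example 4** (One More Player than States). Let $n=m+1$. Identify $\mathbb R^m$ linearly with $\mathbb R^n/\mathbb R\mathbf 1$ so that every nonzero nonnegative vector corresponds to a point with $x_1>\dots>x_n$. The unit vectors of $\mathbb R^n$ give vectors $c_1,\dots,c_n\in\mathbb R^m$ that sum to zero. Any $m$ of them are independent. Any $m-1$ of them span a hyperplane $x_i=x_j$, which contains no nonzero nonnegative vector.

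For small $\varepsilon>0$, the vectors $z_i=c_i+\varepsilon S(\mathbf r_i)$ retain these last two properties. Pay
$$\Pi_i=\big|\det(z_k:k\ne i)\big|\,z_i.$$
The determinant does not depend on $\mathbf r_i$, so this contract is regular. It is self-financed by Cramer's rule. The total of a coalition of two or more players lies in the span of the outsiders' vectors $z_k$, so there is no arbitrage. Thus Corollary 1 does not extend to all $m$ with a fixed threshold for $n$, and individual rationality cannot be dropped from Theorem 3 when $m\ge3$.

### 4.2 A Discontinuous Scoring Rule

Given a scoring rule $S$ and wagers $w_i>0$, the traditional contract pays $w_iS(\mathbf r_i)$. The market scoring rule pays $S(\mathbf r_i)-S(\mathbf r_{i-1})$, with $\mathbf r_0$ fixed. The self-financed competitive mechanism pays
$$\Pi_i=w_iS(\mathbf r_i)-\frac{w_i}{w_{\mathcal N}}\sum_kw_kS(\mathbf r_k), \tag{9}$$
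and it is individually rational and strictly proper whenever $S$ is strictly proper and $n\ge2$.

The arbitrage theorem of Chun and Shachter (2011) for binary events uses a continuously differentiable expected score. That assumption is essential. We build a rule from threshold bets, as in Schervish (1989), and give the bets rapidly decreasing stakes.

**Theorem 4** (A Scoring Rule without Arbitrage). *For every $m\ge2$ and every positive integer $W$ there is a bounded strictly proper scoring rule with the following property. For positive integer wagers with total at most $W$, none of the three contracts above admits even weak arbitrage. Under (9), a coalition $C\ne\mathcal N$ whose members disagree loses strictly in some state if they make identical reports.*

*Proof.* Enumerate as $z_1,z_2,\dots$ the bets $\mathbf 1_{E_j}-t\mathbf 1$, for all states $E_j$ and all rational $t\in(0,1)$. Each has entries of both signs and of absolute value at most 1. Let $\eta_k>0$ be the smallest absolute value of an entry of $z_k$. Define
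$$\delta_1=1,\qquad\delta_{k+1}=\frac{\delta_k\eta_k}{3W},\qquad S(\mathbf r)=\sum_{k:\ \mathbf r\cdot z_k>0}\delta_kz_k.$$
A truthful player takes exactly the bets with positive expected value. Any other report crosses a rational threshold strictly, so it takes an unfavorable bet or declines a favorable one. Thus $S$ is strictly proper.

Under each of the three contracts, a deviation changes the coalition's total by a nonnegative multiple of $\sum_kN_k\delta_kz_k$, where the $N_k$ are integers with $|N_k|\le W$. Under (9), the multiple is $1-w_C/w_{\mathcal N}$, and $N_k$ is the change in the total wager of the members taking bet $k$.

If all $N_k$ vanish, the total is unchanged. Otherwise let $k$ be the first index with $N_k\ne0$. In each state the later terms have total absolute value at most $2W\delta_{k+1}<\delta_k\eta_k$. The sum therefore has the signs of $N_kz_k$, and it is negative in some state.

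Finally, members who disagree are divided on some bet. Identical reports change the corresponding $N_k$, which proves the last claim. □

The stakes decrease very rapidly, so the incentives against small misreports are extremely weak. Table 1 summarizes this section.

Table 1: Self-financed, strictly proper, arbitrage-free contracts

| Further requirements | Exist | Do not exist |
|---|---|---|
| Bounded, individually rational | all $m$ and $n\ge2$ | |
| Regular | $n=m+1$ | $m=2$, $n\ge15$ |
| Regular, individually rational | $n=3$ | $n>\max(3,m)$ |

## 5 Conclusions

For a binary event and at least 15 players, regular arbitrage-free contracts have a single form, in which all players share one bet through a Groves mechanism. They cannot be self-financed. With incentives as strong as the quadratic rule's, their payment range is larger than that rule's by a factor of about $n^2$ at best. They remove the profit from concealing disagreement, but they do not make concealment costly.

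The doubt expressed by Chun and Shachter is thus justified for regular wagering mechanisms once $n>\max(3,m)$. Strict properness alone does not force arbitrage, even in a traditional scoring contract.

Several questions remain. We have not optimized the threshold 15. We have not classified the contracts for more than two states, where Example 4 shows that new ones appear. We also do not know whether a discontinuous contract with quadratic incentives can beat the bound of Theorem 2.

## A Proof of Theorem 1

Throughout, the contract is binary, regular and arbitrage-free, with $n\ge5$. The assumption $n\ge15$ enters only in Section A.4. Fixing some players' reports leaves a contract of the same kind for the remaining players.

We first show that the derivatives of the payments have a common structure. We then integrate that structure. The passage from conditions on overlapping groups to an additive statistic is in the spirit of Gorman (1968), although we do not use his theorem.

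### A.1 Aligned Profiles

Write $v_{ij}=\partial_j\Pi_i$ and $\mu_j(C)=\partial_j\Pi_C$. For vectors in the plane, write $x\wedge y=x_1y_2-x_2y_1$. Note that $x\wedge u(r)=-x\cdot\mathbf r$, and that $u(r)$ and $u(s)$ are independent when $r\ne s$. All lines pass through the origin unless stated otherwise.

At an interior profile, the span of the vectors $\mu_j(C)$, $j\in C$, contains no positive vector. In particular, these vectors are parallel. Applying this to $C=\{j,k\}$ and using (1), we obtain
$$r_j\ne r_k\ \Longrightarrow\ v_{jk}\text{ and }v_{kj}\text{ are not both zero.} \tag{10}$$

Call a profile *aligned* if there are vectors $a,b_1,\dots,b_n$ and nonzero numbers $M_1,\dots,M_n$ such that
$$v_{ij}=M_jb_i\quad(i\ne j),\qquad v_{ii}=M_i(a+b_i). \tag{11}$$
Equivalently, $\mu_j(C)/M_j$ is the same for all $j\in C$, for every $C$. To recover (11) from this condition, compare $C=\{j,k\}$ with $C=\{j,k,l\}$. At an aligned profile,
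$$a+b_i=\kappa_iu(r_i),\qquad\kappa_i=\lambda_i/M_i\ne0, \tag{12}$$
so players with different reports have different vectors $b_i$.

Let $\Omega$ be the open set of interior profiles with at least five distinct reports. At an aligned profile in $\Omega$, at least four of the $b_i$ are nonzero. Hence (11) determines the $M_j$ up to a common factor.

**Lemma 1.** *The aligned profiles form a closed subset of $\Omega$.*

*Proof.* Take aligned profiles converging to a point of $\Omega$. After passing to a subsequence, relabeling and rescaling, we have $|M_1|\ge|M_2|=1\ge|M_j|$ for $j\ge3$. By (11), all the $b_i$ and $a$ are bounded. We may assume that they converge, and that the $M_j$ with $j\ge2$ converge. The limits of these $M_j$ are nonzero because $v_{jj}\ne0$. By (12), some $b_j$ with $j\ge2$ has a nonzero limit. Then $v_{j1}=M_1b_j$ shows that $M_1$ converges too. □

Call player $k$ an *anchor* at a profile if, for each $j\ne k$, there is a number $t_j$ with $\mu_j(C)=t_j\mu_k(C)$ for all $C\supseteq\{j,k\}$.

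**Lemma 2.** *If $k\neq k'$ are anchors and $v_{lk}\ne0$ for at least three players $l\ne k$, then the profile is aligned.*

*Proof.* Let $t_j$ and $t'_j$ be the numbers for $k$ and $k'$. Taking differences of coalitions gives $v_{lj}=t_jv_{lk}$ for $l\notin\{j,k\}$, and similarly for $k'$. For each $j\ne k'$, choose $l\notin\{j,k,k'\}$ with $v_{lk}\ne0$. These identities give $t_j=t'_jt_{k'}$, where we put $t_k=1$. In particular $t_{k'}\ne0$.

Set $M_j=t_j$, $b_l=v_{lk}$ for $l\ne k$, and $b_k=v_{kk'}/t_{k'}$. The first part of (11) follows. With $a=v_{kk}-b_k$, the coalition $\{j,k\}$ gives the second part. Finally $M_j\ne0$ because $v_{jj}\ne0$. □

**Lemma 3.** *At an interior profile, let $j\ne k$, and suppose that $v_{lk}\ne0$ for at least five players $l\notin\{j,k\}$. Then there is a number $t$ for which one of the following holds.*

*(i) $\mu_j(C)=t\mu_k(C)$ for all $C\supseteq\{j,k\}$.*

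*(ii) There is a line $L$, containing no positive vector, that contains:*

- *$\mu_j(C)-t\mu_k(C)$ for all $C\supseteq\{j,k\}$;*
- *$\mu_k(C)$ for some $C\supseteq\{j,k\}$; and*
- *$v_{lk}$ for all but at most two players $l\notin\{j,k\}$.*

*Proof.* Regard $\mu_j$ and $\mu_k$ as affine functions on the Boolean cube of coalitions containing $j$ and $k$. They satisfy $\mu_j\wedge\mu_k=0$. Second differences give
$$v_{lj}\wedge v_{l'k}+v_{l'j}\wedge v_{lk}=0$$
for distinct $l,l'\notin\{j,k\}$. Thus the pairs $(v_{lj},v_{lk})\in\mathbb R^4$ are mutually orthogonal for the quadratic form $(x,y)\mapsto x\wedge y$. Orthogonal vectors on which a form is nonzero are independent, so there are at most four such pairs. Hence some $l$ has $v:=v_{lk}\ne0$ and $v_{lj}=tv$ for some $t$.

The function $\mu_j-t\mu_k$ does not depend on whether $l\in C$, and its wedge product with $\mu_k$ is zero. Taking the difference in $l$ shows that it is parallel to $v$. Write it as $y(C)v$, and put $z(C)=v\wedge\mu_k(C)$. Then $y$ and $z$ are affine, and $yz=0$.

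If $y$ is identically zero, (i) holds. Otherwise $y$ is nonzero on at least half of the cube, so $z$ vanishes on at least half. An affine function with three nonzero coefficients vanishes on at most $3/8$ of the cube. Indeed, after reflecting those three coordinates to make the coefficients positive, its zeros in each corresponding three-dimensional subcube form an antichain. So $v\wedge v_{lk}\ne0$ for at most two players $l\notin\{j,k\}$.

At a coalition with $y(C)\ne0$, the vectors $\mu_j(C)$ and $\mu_k(C)$ span $L=\mathbb Rv$. This line therefore contains no positive vector, and (ii) holds. □

### A.2 Local Rigidity

An aligned profile has *parameters* $(e,w)$, where $e\in\mathbb R^2$ and all $w_i\ne0$, if every $e\cdot\mathbf r_i\neq0$ and
$$M_i\ \propto\ \frac{w_i}{(e\cdot\mathbf r_i)^2},\qquad\lambda_i\ \propto\ \frac{w_i^2}{(e\cdot\mathbf r_i)^3}. \tag{13}$$
Here the constants of proportionality are independent of $i$ but may depend on the profile. Equivalently, $\lambda_i/M_i^2\propto e\cdot\mathbf r_i$ and $w_i\propto M_i(e\cdot\mathbf r_i)^2$. In $\Omega$, each of $e$ and $w$ is thus determined up to scale.

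**Lemma 4.** *If every profile in a connected open set $U\subseteq\Omega$ is aligned, then all of them have the same parameters $(e,w)$.*

*Proof.* Fix a profile in $U$ and a player $l$ with $b_l\ne0$. Hold $r_l$ fixed and put $I=\mathcal N\setminus\{l\}$. In Steps 1 to 4, all indices lie in $I$, and we shrink the neighborhood of the profile as needed.

Let $X$ be a coordinate of $\Pi_l$ in which $b_l$ is nonzero. We can normalize so that $M_i=\partial_iX$. Then $M_i$, $b_i$ and $a$ are continuous. Since $|I|\ge4$, the quantity $X$ and any three reports can be varied independently.

*Step 1: $a$ depends only on $X$.* By (11),
$$d\Pi_i=b_i\,dX+M_ia\,dr_i.$$
Hence $\Pi_i=\Phi_i(X,r_i)$ for a continuously differentiable $\Phi_i$, with
$$\partial_X\Phi_i=b_i,\qquad\partial_r\Phi_i=M_ia. \tag{14}$$
By (12), $\mathbf r_i\cdot a=-\mathbf r_i\cdot b_i(X,r_i)$. Therefore $X$ and any two different reports determine $a$. Applying this to the three pairs among three players with distinct reports shows that $a=a(X)$. It follows that $\kappa_i=\kappa_i(X,r_i)$.

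*Step 2: a common derivative.* Since $d\Pi_I=(a+\sum_ib_i)\,dX$, both $\Pi_I$ and $\sum_ib_i$ depend only on $X$. Move two unequal reports $r_i,r_k$ along a level curve of $X$. Then $\kappa_iu(r_i)+\kappa_ku(r_k)$ is a constant vector $z$, so
$$\kappa_i=\frac{\mathbf r_k\cdot z}{r_k-r_i}.$$
Thus $\kappa_i$ and $b_i$ are differentiable in $r_i$ at fixed $X$. Differentiating along the curve shows that $\partial_rb_i/M_i=\partial_rb_k/M_k$. The pairs with unequal reports connect $I$, so there is a single vector $Q$ with
$$\partial_rb_i=-M_iQ,\qquad\mathbf r_i\cdot Q=\kappa_i/M_i. \tag{15}$$
The second identity follows from the first by (12), since $u'=-(1,1)$. It shows that $Q$ is continuous and that $\mathbf r_i\cdot Q\ne0$.

*Step 3: ratios of the $M_i$ do not depend on $X$.* For fixed $s\ne s'$, put $y(X)=\Phi_i(X,s)-\Phi_i(X,s')$. By (12) and (14),
$$y'(X)=\kappa_i(X,s)u(s)-\kappa_i(X,s')u(s')\ne0.$$
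Also $y(X)=0$ whenever $a(X)=0$. The zeros of $a$ are therefore isolated. Away from them, (14) shows that $M_i$ is a function of $(X,r_i)$, and by continuity this holds everywhere. By (15), $Q$ is a function of $(X,r_i)$ for every $i$, and hence of $X$ alone.

Put $\phi(X)=\int_{s'}^sM_i(X,t)\,dt$, which is nonzero. Then $y=\phi a$ and $y'=-\phi Q$. Where a coordinate $a_\nu$ is nonzero, we have $y_\nu'/y_\nu=-Q_\nu/a_\nu$, whatever the choice of $i,s,s'$. The ratio of any two such functions $\phi$ is therefore locally constant away from the zeros of $a$. By continuity it is constant. Shrinking the intervals of integration shows that $M_i(X,s)/M_k(X,t)$ is independent of $X$ for all $i,k,s,t$.

*Step 4: the parameters.* At fixed $X$, the vector $\kappa_iu(r_i)$ moves parallel to $Q$, by (15). Its wedge product with $Q$ is therefore independent of $r_i$, so $\kappa_i\,Q\cdot\mathbf r_i=\gamma_i(X)$ for some $\gamma_i(X)\ne0$. With (15) this gives
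$$M_i=\frac{\gamma_i}{(Q\cdot\mathbf r_i)^2},\qquad\lambda_i=\frac{\gamma_i^2}{(Q\cdot\mathbf r_i)^3}.$$
Step 3 with $i=k$ shows that the direction of $Q$ is constant. Step 3 with $i\ne k$ then shows that the ratios $\gamma_i/\gamma_k$ are constant. Thus (13) holds on $I$, with parameters that are locally constant in all reports except possibly $r_l$.

*Step 5: varying $l$.* There are at least four choices of $l$. For each, the points $(r_i,\lambda_i/M_i^2)$ with $i\ne l$ lie on the graph of an affine function. Any two of these graphs share points with different $r_i$, so they coincide. Hence (13) holds for all players.

Given $i,k$ and a variable $r_j$, choose $l\notin\{i,j,k\}$. Step 4 shows that the direction of $e$ and the ratio $w_i/w_k$ are locally constant in $r_j$. They are therefore constant on $U$. □

### A.3 Degenerate Profiles

Call an interior profile with distinct reports *degenerate* if there are nine players and a line $L$, containing no positive vector, such that $v_{ij}\in L$ for all distinct $i,j$ among the nine.

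**Lemma 5.** *The degenerate profiles are nowhere dense.*

*Proof.* For a given set of nine players, the condition is closed among interior profiles with distinct reports. It suffices to show that it cannot hold on an open set, so suppose that it does.

At a given profile, at most one of the nine has $u(r_j)\in L$. Choose eight who do not. By (10), $L$ varies continuously, so they retain this property nearby. Fix all other reports, and consider only the contract for these eight players.

Let $v$ span $L$, and put $M_j=v\wedge v_{jj}\ne0$. For $j\in C$ we have $v\wedge\mu_j(C)=M_j$. The parallel vectors $\mu_j(C)/M_j$ are therefore equal. So the profiles are aligned, with every $b_i\in L$, and Lemma 4 provides constant parameters $(e,w)$ on a small open set.

By (12), $v\wedge\kappa_iu(r_i)=v\wedge a$ for every $i$, and this number is nonzero. By (13), $\kappa_i\propto w_i/(e\cdot\mathbf r_i)$. After rescaling $v$ at each profile, we obtain
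$$\frac{v\cdot\mathbf r_i}{e\cdot\mathbf r_i}=\frac1{w_i}\quad\text{for all }i.$$
The equations for two players determine $v$ from their reports. Varying a third report shows that $v$ is parallel to $e$. Hence all the $w_i$ are equal, and we take them to be 1. Since $L=\mathbb Re$ contains no positive vector, $e\cdot(\rho,1-\rho)=0$ for some $\rho\in[0,1]$.

Let player 1 have a report nearest to $\rho$. Move $r_1$ toward $\rho$, keeping the other reports fixed. On the resulting half-open segment, the reports are interior, distinct, and different from $\rho$. We show that every profile on it is aligned with parameters $(e,\mathbf 1)$. The set of such profiles is nonempty, and it is closed in the segment by (11) and (13). It remains to show that it is open.

At such a profile $r^*$, equations (12) and (13) show that each difference $b_i-b_k$, $i\neq k$, is a nonzero multiple of $e$. In particular, at most one $b_i$ is zero. Near $r^*$, each player $k$ therefore has at least six nonzero vectors $v_{lk}$ with $l\ne k$, and Lemma 3 applies to every pair.

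Suppose that its case (ii) occurs at profiles converging to $r^*$. Passing to a limit gives a line that contains $a+\sum_{i\in C}b_i$ for some $C$, and at least four of the $b_i$. This line contains a difference $b_i-b_k$, so it is $\mathbb Re$. It then contains every $b_i$, hence $a$, and hence every $u(r_i)$. This is impossible.

So all eight players are anchors throughout a neighborhood of $r^*$. Lemmas 2 and 4 show that the profiles there are aligned with parameters $(e,\mathbf 1)$. This proves openness.

Along the whole segment we now have
$$\frac{\lambda_1}{\lambda_2}=\Big(\frac{e\cdot\mathbf r_2}{e\cdot\mathbf r_1}\Big)^3,$$
which is unbounded as $r_1\to\rho$. This contradicts the continuity and positivity of $\lambda_1$ and $\lambda_2$ on the closed cube. □

### A.4 Completion of the Proof

Let $n\ge15$, and take an interior profile with distinct reports that is not degenerate. Call player $k$ *active* if $v_{lk}\ne0$ for at least seven players $l\ne k$. If $s$ players are inactive, then (10) gives $\binom s2\le6s$, so $s\le13$. At least two players are active.

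We claim that every active player $k$ is an anchor. Otherwise case (ii) of Lemma 3 holds for some $j$. Its line $L$ contains all but at most three of the vectors $v_{lk}$, $l\ne k$. There is only one line with this property, because two such lines would leave at most six nonzero vectors.

Thus, for every $j\ne k$ and in either case of Lemma 3, there is a number $t_j$ with $\mu_j(C)-t_j\mu_k(C)\in L$ for all $C\supseteq\{j,k\}$. Taking differences gives $v_{lj}-t_jv_{lk}\in L$ for $l\notin\{j,k\}$. The set $J=\{l\ne k:v_{lk}\in L\}$ has at least $n-4\ge9$ members, and $v_{lj}\in L$ for all distinct $l,j\in J$. This makes the profile degenerate, a contradiction.

By Lemma 2, our profile is aligned. By Lemmas 5 and 1, every profile in $\Omega$ is aligned. The set $\Omega$ is connected, because its complement in the open cube lies in finitely many subspaces of dimension at most four. Lemma 4 therefore gives parameters $(e,w)$ valid throughout $\Omega$.

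By continuity, $\lambda_i(e\cdot\mathbf r_i)^3/w_i^2$ is independent of $i$ on the whole closed cube. If $e\cdot\mathbf r_1$ vanished for some $r_1\in[0,1]$, then any $r_2\ne r_1$ would give $\lambda_2=0$. So, after a change of sign if necessary, $e$ is positive.

Make the change of currency by $e$. By (2), (13) and continuity, (11) now holds everywhere with $M_i=w_i$. Moreover $\lambda_i=w_i^2q$ for a continuous positive function $q$ that does not depend on $i$.

Put $X=\sum_iw_ir_i$. By (11), $\Pi_i$ is constant on each convex set on which $X$ and $r_i$ are fixed. Hence $\Pi_i=\Phi_i(X,r_i)$, and in the interior
$$\partial_r\Phi_i=w_ia,\qquad\partial_X\Phi_i=w_iq\,u(r_i)-a. \tag{16}$$
Thus $a$ and $q$ are functions of $(X,r_i)$ for every $i$. They are therefore locally constant on the level sets of $X$. These sets are convex, so $a$ and $q$ depend only on $X$.

For nearby $s\ne s'$ we have
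$$\Phi_i(X,s)-\Phi_i(X,s')=w_i(s-s')\,a(X).$$
Differentiating in $X$ and using (16) gives $a'(X)=-q(X)(1,1)$. We can therefore write
$$-a(X)=\big(\psi'(X)+\beta,\ \psi'(X)\big),\qquad\psi''=q>0,$$
with $\beta$ constant. By continuity, $\psi$ is twice continuously differentiable on the closed range of $X$, with $\psi''>0$ there.

The right side of (3) has exactly the partial derivatives (16). It therefore agrees with $\Pi_i$ for a suitable choice of the constants $k_i(0)$ and $k_i(1)$. □
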